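# One-Way Puzzles and the Hardness of Improper Quantum Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiroka, Hsieh and Morimae proved that one-way puzzles (OWPuzzs) exist if and only if *proper* quantum distribution learning is hard on average, and left the improper case open. We extend their theorem to two kinds of improper learners.

First, OWPuzzs exist if and only if some family with $n$-bit parameters is hard to learn by hypotheses of $n+O(\log n)$ bits in *every* representation, even an uncomputable one. They also exist if and only if proper learning is hard in a strong sense: under the uniform prior, even distance $1-1/\mathrm{poly}(n)$ is reached only with negligible probability.

Second, we allow hypotheses of arbitrary polynomial size, provided that they are quantum circuits whose output is essentially determined by a random seed. Hardness in this model follows from OWPuzzs and implies infinitely-often OWPuzzs.

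Finally, we show that the logarithmic term is optimal relative to sampling oracles. For every $\varphi(n)=\omega(\log n)$, there is such an oracle relative to which OWPuzzs exist, yet every efficiently samplable family is learnable, in the worst case, with hypotheses of $n+\varphi(n)$ bits.

## 1 Introduction

Classical cryptography and learning are closely linked. One-way functions (OWFs) exist exactly when efficiently samplable distributions are hard to learn on average, whatever circuit the learner may use as its hypothesis [KMR+94, HN23]. The hard distributions come from pseudorandom functions.

Quantum cryptography may survive without OWFs [Kre21]. One-way puzzles (OWPuzzs) [KT24] are a central primitive in that setting. A quantum polynomial-time (QPT) algorithm samples a classical puzzle with its answer, and no QPT algorithm can solve the puzzle. Checking an answer need not be efficient.

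Hiroka, Hsieh and Morimae [HHM25] connected this primitive to learning. A hidden parameter $z\in\{0,1\}^n$ is drawn by a QPT algorithm, and the learner sees independent samples of a QPT-samplable distribution $\mathcal D(z)$. Their main theorem says that OWPuzzs exist exactly when, for some such problem, it is hard to find a parameter $h$ with $\mathcal D(h)$ close to $\mathcal D(z)$. This is *proper* learning.

Their reduction reads a secret bit from the parameter returned by the learner. It therefore says nothing about a learner that describes its hypothesis differently. The classical argument is unavailable because OWPuzzs are not known to give pseudorandom functions. This leaves the following question, raised in [HHM25].

> *Do OWPuzzs make quantum distribution learning hard when the learner chooses its own representation?*

### 1.1 Our Results

**Succinct hypotheses.** Our main theorem replaces properness by a bound on the length of the hypothesis.

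**Theorem 1.1.** *The following four conditions are equivalent.*

1. *OWPuzzs exist.*
2. *Proper quantum distribution learning is hard on average.*
3. *Some learning problem is hard on average for hypotheses of at most $n+c\log n$ bits, simultaneously for every constant $c$ and every interpretation of strings as distributions.*
4. *For some learning problem with uniform parameter, every proper QPT learner reaches statistical distance $1-1/\mathrm{poly}(n)$ with only negligible probability.*

The equivalence of 1 and 2 is the main theorem of [HHM25]. Condition 3 makes the hardness independent of the representation. Condition 4 strengthens its parameters: condition 2 only excludes learners with inverse-polynomially small error and failure probability.

**Hypotheses of arbitrary polynomial size.** In [KMR+94], a generator is a circuit that maps random bits to a sample. We allow this circuit to be quantum and to err with inverse-polynomial probability, and call it a *seeded generator*. Classical sampling circuits are a special case.

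**Theorem 1.2.** *If OWPuzzs exist, then quantum distribution learning with seeded generators is not easy on average. If infinitely-often OWPuzzs do not exist, then it is easy on average.*

Here "easy" requires success at all sufficiently large lengths. Thus Theorem 1.2 is a characterization up to the gap between all large lengths and infinitely many lengths.

**Optimality.** The remaining hypotheses are longer than $n+O(\log n)$ bits and may use the randomness of quantum measurements. For them we prove a barrier. A *sampling oracle* answers each classical query with a fresh sample from a distribution determined by the query.

**Theorem 1.3.** *For every $\varphi(n)=\omega(\log n)$ there is a sampling oracle relative to which OWPuzzs exist, and every QPT-samplable family is learnable for every parameter, to any inverse-polynomial accuracy, with efficiently samplable hypotheses of at most $n+\varphi(n)$ bits.*

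Condition 3 of Theorem 1.1 holds relative to the same oracle. So no proof that relativizes to sampling oracles can enlarge its logarithmic term, or derive unrestricted improper hardness from OWPuzzs. Our oracle is a channel, and we do not rule out proofs that exploit a unitary implementation of a sampler. The unrestricted question without oracles remains open.

### 1.2 Related Works

**Learning and quantum cryptography.** The closest work is [HHM25]. We reuse its encoding of a bit as a pseudorandom or uniform string, and its construction of a puzzle from a learning problem. Cojocaru and Lewis [CL26] characterize hardness of learning mixed states, also for proper learners. Hiroka, Hsieh and Shirakawa [HHS26] characterize infinitely-often OWPuzzs by the hardness of predicting the next outcome of a source. Their sources may be correlated over time, and their characterization bounds the number of rounds in advance. Our learners receive any polynomial number of independent samples.

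**Pseudodeterminism.** Khurana and Tomer [KT25] showed that quantum distributions can be sampled pseudodeterministically if OWPuzzs do not exist. The second half of Theorem 1.2 combines their method with learning by extrapolation, as in [HN23]. The first half uses a case distinction similar to that of Morimae, Shirakawa and Yamakawa [MSY25], who obtain either OWFs or a sampling advantage from puzzles. Pseudodeterministic generators were studied in [ALY24], and the use of an abort symbol in the tree construction of [GGM86] is due to [BBO+23]. Amplifying weak generators by concatenation and extraction appears in [MT10].

**Oracles.** Channel oracles have been used to separate quantum primitives, for example in [BNY25]. See [CCS24] for the black-box reductions that different kinds of quantum oracles exclude.

### 1.3 Technical Overview

**Proof of Theorem 1.1.** We let $\mathcal D(z)$ be a bitwise commitment to almost all of $z$. A hypothesis can fit only polynomially many committed strings. If hypotheses are barely longer than these strings, a successful learner must often return the same hypothesis twice on the same target. Comparing the outputs of two runs then breaks hiding. This test never interprets the hypothesis.

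**Proof of Theorem 1.2.** We apply the learning assumption twice. The first application turns a pseudorandom quantum distribution into a seeded generator, whose seed we shorten by hashing. This gives a pseudorandom generator with inverse-polynomial errors in both security and determinism. We make the security error negligible and build a pseudorandom function that occasionally aborts. The second application learns the graph of this function, which is impossible.

**Proof of Theorem 1.3.** The puzzle is a fresh pair $(r,f(r))$ for a secret random function $f$. Imagine that $f(r)$ were replaced by a fresh random value at each call. The oracle first locates the target in a cluster of parameters that are close in this idealized world. It then uses $f$ to choose a smaller cluster, and encrypts that choice by a rotation of the larger cluster. The encryption costs only a short nonce.

To sample from a hypothesis, the oracle runs $\mathcal D$ on a member of the smaller cluster and occasionally modifies the output. The modification is statistically small, but removes all dependence on the smaller cluster in the idealized world. We iterate this construction over all security parameters.

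## 2 Preliminaries

### 2.1 Basic Notations

Logarithms are binary, $U_n$ is the uniform distribution on $\{0,1\}^n$, and $\mathsf{SD}$ is statistical distance. Efficient algorithms are uniform. We often omit the input $1^n$.

A *learning problem* is a pair $(\mathcal S,\mathcal D)$ of QPT algorithms. Here $\mathcal S(1^n)$ outputs $z\in\{0,1\}^n$, and $\mathcal D(1^n,z)$ outputs a string of a fixed polynomial length. A *learner* is a QPT algorithm that receives polynomially many independent samples of $\mathcal D(z)$ and outputs a string $h$. Unless stated otherwise, its success probability includes the choice $z\gets\mathcal S(1^n)$.

### 2.2 Lemmas

The first lemma is the minimum distance estimate of [Yat85].

**Lemma 2.1.** *For every family $\{P_z\}_{z\in\{0,1\}^n}$ and every $t$, there is a map $\hat z$ such that, for all $z$ and $\rho>0$,*
$$\Pr_{y\gets P_z^{\otimes t}}\left[\mathsf{SD}(P_{\hat z(y)},P_z)>\rho\right]\le 2^{2n+1}e^{-t\rho^2/2}.$$

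*Proof.* Consider the $4^n$ sets $A_{a,b}=\{x:P_a(x)>P_b(x)\}$. Let $\hat z(y)$ minimize the largest discrepancy between probabilities and empirical frequencies on these sets. By Hoeffding's inequality, the discrepancy of $z$ is at most $\rho/2$, except with the stated probability. In that case $P_{\hat z}$ and $P_z$ differ by at most $\rho$ on $A_{\hat z,z}$. ∎

The second uses the random partitions of [CKR04, FRT04].

**Lemma 2.2.** *Let $s\ge16$ and let $d$ be a pseudometric on at most $2^s$ points. There are partitions $\Pi_1,\dots,\Pi_{s^8}$ into parts of diameter at most $s^{-3}$ such that, for every $z$, the closed ball of radius $s^{-8}$ around $z$ is split by at most a $2s^{-3}$ fraction of them.*

*Proof.* Put $\Delta=s^{-3}$ and $\rho=s^{-8}$. Choose a uniform $a\in[\Delta/4,\Delta/2]$ and a random order of the points. Assign each point to the first point within distance $a$ of it.

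List the points as $c_1,c_2,\dots$ by increasing distance from $z$. Let $c_i$ be first in the random order among those with $d(c_i,z)\le a+\rho$. Then $c_i$ precedes $c_1,\dots,c_{i-1}$. If the ball is split, then also $|a-d(c_i,z)|\le\rho$. Hence the ball is split with probability at most
$$\sum_i\frac{8\rho}{\Delta i}\le 8s^{-5}(1+s)\le s^{-3}.$$
Take $s^8$ independent partitions. By Hoeffding's inequality, the conclusion fails with probability at most $2^se^{-2s^2}<1$. ∎

### 2.3 Cryptographic Primitives

**Definition 2.3 (OWPuzzs [KT24]).** A OWPuzz consists of a QPT sampler of classical pairs $(\mathsf{ans},\mathsf{puzz})$ and an unbounded verifier. Sampled pairs are accepted with probability $1-\mathsf{negl}(n)$. Every QPT adversary, given $\mathsf{puzz}$, finds an accepted answer with negligible probability. For an *infinitely-often* OWPuzz, security is required only at infinitely many $n$.

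**Definition 2.4 (nuQPRGs).** A non-uniform quantum pseudorandom generator is a QPT algorithm $\mathsf{Gen}(1^n,\mu)$, with $\mu\in[n]$ and $n$-bit output, for which some sequence $\mu^*=\mu^*(n)$ has two properties.

- $\mathsf{SD}(\mathsf{Gen}(1^n,\mu^*),U_n)\ge1-\nu(n)$ for a negligible $\nu$.
- Any polynomial number of independent samples of $\mathsf{Gen}(1^n,\mu^*)$ is indistinguishable from uniform by QPT algorithms.

We fix sets $B_n\subseteq\{0,1\}^n$ with $|B_n|\le\nu2^n$ and $\Pr[\mathsf{Gen}(1^n,\mu^*)\in B_n]\ge1-\nu$.

We use the following known results. The first is in the form stated in [HHM25, Section 2.5].

**Theorem 2.5 ([KT24, CGG24]).** *OWPuzzs imply nuQPRGs. Moreover, OWPuzzs exist if, for some polynomial $p$, there is a correct puzzle that every QPT adversary solves with probability at most $1-1/p(n)$ for all large $n$.*

**Theorem 2.6 ([CGG24]; see [HM24, Lemma 2.2]).** *Suppose that infinitely-often OWPuzzs do not exist. For every QPT sampler of strings $x$ of a fixed polynomial length and every inverse polynomial $\delta$, there is a QPT algorithm $\mathsf{Ext}$ such that, for all large $n$ and all $i$,*
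$$\mathsf{SD}\big((x_{<i},x_i),(x_{<i},\mathsf{Ext}(1^n,i,x_{<i}))\big)\le\delta(n).$$

The cited statement has output length $n$, and padding gives the form above. We also need to give short advice, such as $\mu^*$, to distinguishers.

**Lemma 2.7.** *A nuQPRG remains pseudorandom against a QPT distinguisher with $O(\log n)$ bits of advice. One negligible bound holds for all advice strings.*

*Proof.* Suppose that for infinitely many $n$ some advice gives advantage $1/p(n)$. For each of the polynomially many advice strings, estimate the acceptance probability on challenge samples and on self-generated uniform samples. Make all estimates accurate to $1/(5p)$, except with total probability $2^{-n}$. Accept if some pair of estimates differs by more than $1/(2p)$. This uniform test has advantage at least $1-2^{1-n}$ at those $n$. ∎

## 3 Average-Case Hardness of Learning with Succinct Hypotheses

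A *representation* $\mathcal R$ assigns a distribution $\mathcal R_n(h)$ to every $n$ and string $h$. It need not be computable.

**Definition 3.1.** We consider three hardness conditions.

- *Proper hardness* [HHM25]: there are a learning problem and a polynomial $p$ such that every learner with output in $\{0,1\}^n$ satisfies, for all large $n$,
$$\Pr[\mathsf{SD}(\mathcal D(h),\mathcal D(z))\le1/p(n)]\le1-1/p(n).$$
- *Succinct improper hardness*: there are a learning problem and a polynomial $p$ for which the same holds with $\mathcal R_n(h)$ in place of $\mathcal D(h)$, for every representation $\mathcal R$, every constant $c$, and every learner with $|h|\le n+c\log n$.
- *Strong proper hardness*: there is a learning problem with $\mathcal S(1^n)=U_n$ such that, for every learner with output in $\{0,1\}^n$ and every polynomial $p$,
$$\Pr[\mathsf{SD}(\mathcal D(h),\mathcal D(z))\le1-1/p(n)]\le\mathsf{negl}(n).$$

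These are conditions 2, 3 and 4 of Theorem 1.1. Each of the last two implies the first. The theorem therefore follows from three lemmas.

**Lemma 3.2.** *If nuQPRGs exist, then succinct improper hardness holds.*

**Lemma 3.3.** *If nuQPRGs exist, then strong proper hardness holds.*

**Lemma 3.4 ([HHM25]).** *If proper hardness holds, then OWPuzzs exist.*

For $v\in\{0,1\}^k$, let $\mathsf{Com}_n(\mu,v)$ output independent strings $x_1,\dots,x_k$, where $x_i\gets\mathsf{Gen}(1^n,\mu)$ if $v_i=1$ and $x_i\gets U_n$ otherwise. Let $\mathsf{Dec}$ return the bits $\mathbf 1[x_i\in B_n]$, or $\bot$ on malformed input. Then
$$\Pr[\mathsf{Dec}(\mathsf{Com}_n(\mu^*,v))=v]\ge1-k\nu(n).\tag{1}$$
For a string $\alpha$ of $\lceil\log n\rceil$ bits, put $\mu(\alpha)=1+(\alpha\bmod n)$. For uniform $\alpha$, each value in $[n]$ has probability at least $1/(2n)$.

*Proof of Lemma 3.2.* Let $k=n-\lceil\log n\rceil$. Choose $z=(\alpha,v)$ uniformly, with $|v|=k$, and set $\mathcal D(z)=\mathsf{Com}_n(\mu(\alpha),v)$.

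Fix $\mathcal R$, $c$, a learner and a polynomial $p$. We show that, conditioned on $\mu(\alpha)=\mu^*$, the learner reaches distance $1-1/p$ with negligible probability. Succinct improper hardness then holds with the polynomial $3n$.

Call $(v,h)$ *good* if $|h|\le n+c\log n$ and
$$\mathsf{SD}(\mathcal R_n(h),\mathsf{Com}_n(\mu^*,v))\le1-1/p.$$
By (1), a good pair satisfies $\Pr[\mathsf{Dec}(\mathcal R_n(h))=v]\ge1/(2p)$ for large $n$. So each $h$ belongs to at most $2p$ good pairs. The number of good pairs is thus at most $2p\cdot2^{n+1}n^c\le8pn^{c+1}2^k$.

Let $q_v(h)$ be the probability that the learner outputs $h$ on samples of $\mathsf{Com}_n(\mu^*,v)$, and let $\bar q=\mathbb E_vq_v$. Define
$$V=\mathbb E_v\sum_h(q_v(h)-\bar q(h))^2=\mathbb E_v\sum_hq_v(h)^2-\sum_h\bar q(h)^2.$$
The first term on the right is the probability that two runs of the learner, on independent samples for the same random $v$, have equal outputs. The second is that probability for two independent choices of $v$.

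Both experiments are QPT tests on samples of $\mathsf{Gen}(1^n,\mu^*)$. If these samples are replaced by uniform strings, the experiments become identical. Hence $V$ is negligible. By the Cauchy–Schwarz inequality, the conditional success probability is
$$2^{-k}\sum_{(v,h)\text{ good}}q_v(h)\le2p\,2^{-k}+\sqrt{8pn^{c+1}V},$$
which is negligible. ∎

*Proof of Lemma 3.3.* Let $m=\lfloor\sqrt n\rfloor$. Read the first $m^2$ bits of $z$ as blocks $v_1,\dots,v_m\in\{0,1\}^m$, and set
$$\mathcal D(z)=(\mathsf{Com}_m(\mu,v_\mu))_{\mu\in[m]}.$$
If $h$ and $z$ differ in block $\mu^*(m)$, then (1) gives $\mathsf{SD}(\mathcal D(h),\mathcal D(z))\ge1-2m\nu(m)$. A successful learner must therefore recover that block.

Whether it does so is a QPT test on samples of $\mathsf{Gen}(1^m,\mu^*)$, with advice $(n,\mu^*)$. On uniform samples, the learner's input is independent of the block, so the test accepts with probability at most $2^{-m}$. Lemma 2.7 completes the proof. ∎

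*Proof of Lemma 3.4.* Let $(\mathcal S,\mathcal D)$ and $p$ witness proper hardness. Apply Lemma 2.1 with $\rho=1/(2p)$ and a polynomial $t$ that makes its error at most $2^{-n}$. The answer is $z\gets\mathcal S$, and the puzzle is $y\gets\mathcal D(z)^{\otimes t}$. The verifier accepts $h\in\{0,1\}^n$ when $\mathsf{SD}(\mathcal D(h),\mathcal D(\hat z(y)))\le\rho$.

Except with probability $2^{-n}$, the verifier accepts $z$, and every accepted $h$ satisfies $\mathsf{SD}(\mathcal D(h),\mathcal D(z))\le1/p$. So every adversary succeeds with probability at most $1-1/p+2^{-n}$ for large $n$. Apply Theorem 2.5. ∎

## 4 Average-Case Hardness of Learning with Seeded Generators

**Definition 4.1.** A *seeded generator* is a quantum circuit $h$ with classical input $r\in\{0,1\}^d$ and classical output. It is *$\delta$-accurate* for $P$ if some function $g$ satisfies
$$\Pr_{r\gets U_d,\,h}[h(r)\ne g(r)]\le\delta\qquad\text{and}\qquad\mathsf{SD}(g(U_d),P)\le\delta.$$
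Learning with seeded generators is *easy on average* if the following holds for every learning problem and polynomial $p$. Some learner, for all large $n$, outputs a $1/p(n)$-accurate seeded generator for $\mathcal D(z)$ with probability at least $1-1/p(n)$.

The circuit size and seed length are limited only by the learner's running time. Theorem 1.2 follows from Theorem 2.5 and the next two lemmas.

**Lemma 4.2.** *If nuQPRGs exist, then learning with seeded generators is not easy on average.*

**Lemma 4.3.** *If infinitely-often OWPuzzs do not exist, then learning with seeded generators is easy on average.*

*Proof of Lemma 4.2.* Suppose that learning is easy. Set
$$\epsilon=n^{-8},\qquad w=n^2,\qquad K=w(n-1).$$
Apply the assumption to $\mathcal D_1(z)=\mathsf{Gen}(1^n,\mu(\alpha))$, where $\alpha$ is a prefix of the uniform string $z$, with $p=2n^9$. For large $n$ and every $\mu$, the learner then outputs an $\epsilon$-accurate generator for $\mathsf{Gen}(1^n,\mu)$, except with probability $\epsilon$. We may assume that its output always describes a circuit with $n$ output bits. We build three procedures from it.

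*Blocks.* To set up a block for $\mu$, run this learner on self-generated samples to obtain $h$, with seed length $d$. Choose a pairwise independent hash function $H:\{0,1\}^{n-1}\to\{0,1\}^d$, and put $e=(h,H)$. The algorithm $E_e(s)$ runs $h(H(s))$ independently $n$ times. It returns the value that occurs at least $2n/3$ times, or $\bot$ if there is none.

*The generator.* Let $\mathsf{pp}$ consist of independent blocks $e_1,\dots,e_w$ and a uniform binary matrix $L$ of size $(K+1)\times wn$. On a $K$-bit input, define
$$G_{\mathsf{pp}}(s_1,\dots,s_w)=L\cdot\big(E_{e_1}(s_1)\|\cdots\|E_{e_w}(s_w)\big).$$
The result is $\bot$ if any block returns $\bot$.

*The function.* Consider a binary tree of depth $n$ with root label $s\in\{0,1\}^K$. At an internal node with label $a_0$, compute $(a_i,b_i)=G_{\mathsf{pp}}(a_{i-1})$ for $i\in[K]$, where $b_i$ is one bit. We call these $K$ positions the *gates* of the node. The children have labels $a_K$ and $(b_1,\dots,b_K)$. The algorithm $F_{\mathsf{pp},s}(x)$ evaluates the at most $n^4$ gates on the path to $x\in\{0,1\}^n$. It returns the leaf label, or $\bot$ as soon as a gate does.

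**Claim 4.4.** *Let $\mathsf{pp}$ be sampled for $\mu^*$, and let $s$ be uniform.*

1. *Two independent evaluations of $F_{\mathsf{pp},s}$ at one uniform point give the same value, different from $\bot$, with probability $1-o(1)$.*
2. *Let a QPT algorithm with classical access to $F_{\mathsf{pp},s}$ output $(x,y)$. The probability that $x$ was not queried and a further evaluation at $x$ returns $y\neq\bot$ is negligible.*

We first finish the proof from this claim. Choose an integer $c_0$ such that $(\mathsf{pp},s)$ fits in $n^{c_0}$ bits for large $n$. On input $1^N$, let $\mathcal S_2$ set $n=\lfloor N^{1/c_0}\rfloor$, choose $\mu(\alpha)$ for a uniform $\alpha$, sample $(\mathsf{pp},s)$, and pad it to $N$ bits. Let $\mathcal D_2$ output a fixed-length encoding of $(x,F_{\mathsf{pp},s}(x))$ for uniform $x$. On malformed parameters it outputs a fixed string.

Apply the learning assumption with $p(N)=N^2$, and take $N=n^{c_0}$. Conditioned on $\mu^*$, the learner fails with probability at most $2/n$. Generate its samples by calls to $F$, and run its hypothesis once on a uniform seed.

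Up to total error $2/n+2/n^2$, the result $(x,y)$ is a fresh sample of $\mathcal D_2$, even given the parameter and the training samples. The point of a fresh sample is unqueried except with negligible probability. By item 1, this algorithm achieves the event in item 2 with probability $1-o(1)$, a contradiction.

It remains to prove Claim 4.4. We need two further claims about repeated evaluations.

For any $e,s$, except with probability $2^{-\Omega(n)}$, the value $E_e(s)$ is either $\bot$ or one fixed most likely output of $h(H(s))$. Indeed, every other value has probability at most $1/2$. Condition on the outcome of one run, apply Hoeffding's inequality to the others, and take a union bound over the $n$ runs.

Fix a polynomial $T$. The *view* of $T$ evaluations of a block on one input is $(e,\pi,y)$. Here $\pi\in\{0,1\}^T$ marks the evaluations different from $\bot$, and $y$ is the first such value, or $0^n$ if there is none. The view of $G_{\mathsf{pp}}$ is $(\mathsf{pp},\pi,Y)$, where $\pi$ is the bitwise AND of the block patterns and $Y=L(y_1\|\cdots\|y_w)$. Except with negligible probability, the $a$th evaluation of $G_{\mathsf{pp}}$ is $Y$ when $\pi_a=1$, and $\bot$ otherwise, for all $a$.

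Let $Q$ be the distribution of a block view, for $\mu^*$ and a uniform input. Let $Q^\circ$ be the distribution of $(e,1^T,y)$, where $y\gets\mathsf{Gen}(1^n,\mu^*)$ is independent of $e$.

**Claim 4.5.** *For large $n$, we have $\mathsf{SD}(Q,Q^\circ)\le8\epsilon$.*

**Claim 4.6.** *For $\mu^*$ and a uniform input, the view $(\mathsf{pp},\pi,Y)$ is indistinguishable from $(\mathsf{pp},\pi,U_{K+1})$ by QPT algorithms with logarithmic advice.*

*Proof of Claim 4.5.* Discard inaccurate $h$, at cost $\epsilon$. Fix an accurate $h$ and its function $g$. Since $H(s)$ is uniform, Markov's inequality shows that, except with probability $4\epsilon$ over $H$ and $s$, we have $\Pr[h(H(s))=g(H(s))]\ge3/4$. The view is then $(e,1^T,g(H(s)))$ except with negligible probability.

Let $P=g(U_d)$ and $P_H=g(H(U_{n-1}))$. Pairwise independence gives
$$\mathbb E_H|P_H(x)-P(x)|\le\min\left\{\sqrt{P(x)2^{1-n}},\,2P(x)\right\}.$$
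Use the first bound on $B_n$ and the second elsewhere. This yields
$$\mathbb E_H\mathsf{SD}(P_H,P)\le\tfrac12\sqrt{|B_n|2^{1-n}}+P(\overline{B_n})\le\sqrt\nu+\nu+\epsilon.$$
Replacing $P$ by $\mathsf{Gen}(1^n,\mu^*)$ costs another $\epsilon$. The total is $7\epsilon+\mathsf{negl}(n)$. ∎

*Proof of Claim 4.6.* Fix a distinguisher and its advice. For a tuple of $w$ block views, consider the difference of its acceptance probabilities with $Y$ and with a uniform string, averaged over $L$. Extend this difference linearly to a functional $\Phi$ on signed measures. Then $|\Phi(M)|\le\|M\|_1$, and we must bound $\Phi(Q^{\otimes w})$.

Fix a positive integer $c$. For $I\subseteq[w]$, let $M_I$ be the product of $Q$ on $I$ and $Q^\circ$ elsewhere. Suppose $|I|\le c$. By Lemma 2.7, with $\mu^*$ and $I$ added to the advice, we can replace the strings $y_i$ outside $I$ by uniform strings at negligible cost.

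These strings multiply at least $(w-c)n\ge K+1+n$ columns of $L$, for large $n$. Those columns have rank $K+1$ except with probability $2^{-n}$. In that case $Y$ is uniform given $(\mathsf{pp},\pi)$. Thus $|\Phi(M_I)|\le\eta_c$ for one negligible function $\eta_c$, independent of $I$ and of the advice.

Write $Q^{\otimes w}=\sum_{J\subseteq[w]}N_J$, where $N_J$ has factors $Q-Q^\circ$ on $J$ and $Q^\circ$ elsewhere. Expanding, and using Claim 4.5,
$$N_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}M_I,\qquad\|N_J\|_1\le(16\epsilon)^{|J|}.$$
Use the identity for $|J|\le c$ and the norm bound otherwise. For large $n$,
$$|\Phi(Q^{\otimes w})|\le2^c(w+1)^c\eta_c+\sum_{j>c}(16w\epsilon)^j\le n^{-c}.$$
Since $c$ was arbitrary, the advantage is negligible. ∎

*Proof of Claim 4.4.* Consider a QPT experiment with at most $T$ calls to $F$. At negligible cost, we may draw the entire view of a gate when it is first reached, and answer its successive evaluations from $(\pi,Y)$. At most $Tn^4$ gates are reached.

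In hybrid $i$, replace $Y$ by a fresh uniform string at the first $i$ gates reached, keeping their patterns. Consider the $i$th gate in hybrids $i-1$ and $i$. Its input is the root label, or consists of bits of strings already replaced. These bits feed no other gate and are never returned by $F$. They are therefore uniform given the preceding execution, and affect the experiment only through this gate's view.

We can hence embed the challenge of Claim 4.6 at this gate, with $i$ as advice. It follows that replacing $Y$ at all gates changes the acceptance probability negligibly.

After this replacement, each gate has a uniform input. By Claim 4.5, the probability that it is reached and has $\pi\ne1^T$ is at most $8w\epsilon$. Item 1 thus fails with probability at most $8w\epsilon n^4=8n^{-2}$. Also, the label of an unqueried leaf is uniform and independent of all previous answers. So the event in item 2 has probability at most $2^{-K}$. This proves the claim and Lemma 4.2. ∎

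*Proof of Lemma 4.3.* Fix $(\mathcal S,\mathcal D)$ and $p$. Let $m$ be the output length of $\mathcal D$, and put $\delta=1/(8mp^2)$. By Lemma 2.1, some polynomial $t$ gives
$$\mathbb E\,\mathsf{SD}(\mathcal D(\hat z(y)),\mathcal D(z))\le2\delta\qquad\text{for }y\gets\mathcal D(z)^{\otimes t}.$$
Let $x$ be one further sample, and let $P_y=\mathbb E[\mathcal D(z)\mid y]$ be its conditional distribution. Convexity and the triangle inequality give $\mathbb E\,\mathsf{SD}(P_y,\mathcal D(z))\le4\delta$.

Let $\beta(y,x_{<i})$ be the conditional probability that $x_i=1$, set to zero on impossible prefixes. Apply Theorem 2.6 to the string $(y,x)$. The average $\hat\beta$ of $\lceil\delta^{-2}\rceil$ runs of $\mathsf{Ext}$ satisfies $\mathbb E|\hat\beta-\beta|\le2\delta$ at each position.

On input $y$, the learner outputs the following circuit $h_y$. Its seed consists of uniform multiples $\theta_1,\dots,\theta_m$ of $2^{-n}$ in $[0,1)$. It successively sets $x_i=\mathbf 1[\theta_i<\hat\beta(y,x_{<i})]$.

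Let $g_y$ be the function defined in the same way with $\beta$. Its output distribution is within $m2^{-n}$ of $P_y$. Summing over the first position at which $h_y$ and $g_y$ differ gives, for large $n$,
$$\mathbb E_y\Pr[h_y(\theta)\ne g_y(\theta)]\le m\big(2\delta+(m+1)2^{-n}\big)\le3m\delta.$$
By Markov's inequality, $h_y$ fails to be $1/p$-accurate with probability at most $p(5\delta+3m\delta)\le1/p$. ∎

## 5 Optimality of the Hypothesis Length

A sampling oracle $\mathcal O$ assigns a distribution $\mathcal O(w)$ to each string $w$. A call measures the query register and returns an independent sample. We prove the following precise form of Theorem 1.3.

**Theorem 5.1.** *For every positive $\varphi(n)=\omega(\log n)$, there is a sampling oracle relative to which the following hold.*

1. *OWPuzzs and nuQPRGs exist.*
2. *For every QPT algorithm $\mathcal D$ and polynomial $p$, there are a learner and a QPT algorithm $\mathcal R$ with this property. For all large $n$ and every $z\in\{0,1\}^n$, the learner's output $h$ has at most $n+\varphi(n)$ bits and satisfies*
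$$\Pr[\mathsf{SD}(\mathcal R(1^n,h),\mathcal D(z))\le1/p(n)]\ge1-1/p(n).$$

All algorithms here, including $\mathcal D$, may use the whole oracle. The proof of Lemma 3.2 only runs $\mathsf{Gen}$ and the learner on classical inputs. Item 1 therefore also gives succinct improper hardness relative to the oracle.

### 5.1 Construction of the Oracle

**Parameters.** Let $\psi(n)=\inf_{m\ge n}\varphi(m)/\log m$ for $n\ge2$. This function is nondecreasing and unbounded. Put
$$\lambda(j)=\min\left\{j,\left\lceil\log(j+1)\sqrt{\psi(2+\lceil\log j\rceil)}\right\rceil\right\}.$$
Then $\lambda$ is nondecreasing, $\lambda(j)=\omega(\log j)$, and $\lambda(\mathrm{poly}(n))=o(\varphi(n))$. Define the nondecreasing function
$$\kappa(s)=\min\{j\ge0:\lambda(j+1)\ge130\log s\}.$$
Fix $s_0\ge16$ such that $\kappa(s)\le s$ for all $s\ge s_0$.

Choose independent uniform values $f_j(r,m)\in\mathbb Z_m$, for all $j,m\ge1$ and $r\in\{0,1\}^{\lambda(j)}$.

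A *code* $C$ describes a quantum oracle circuit with classical input and output. We allow padding. We require $s=|C|\ge s_0$, and that the input length $n$, the output length, and the total length of all queries in a run are each at most $s$.

We define oracles $\mathcal O_0,\mathcal O_1,\dots$ simultaneously, by induction on the query length. The oracle $\mathcal O_j$ depends only on $f_1,\dots,f_j$, and $\mathcal O_j(w)$ is the same for all $j\ge|w|$. The final oracle is $\mathcal O(w)=\mathcal O_{|w|}(w)$. Malformed queries return the empty string.

**Puzzle queries.** On $(\mathsf{Ex},1^i)$, the oracle $\mathcal O_j$ returns $(r,a)$ with $r\gets U_{\lambda(i)}$. If $i\le j$, then $a=f_i(r,2^i)$. Otherwise $a$ is a fresh uniform $i$-bit string.

**Objects attached to a code.** Fix $C$ and write $\kappa=\kappa(s)$. For $\kappa\le j\le s$, let $D_j(z)$ be the output distribution of $C^{\mathcal O_j}(z)$. Only queries of length at most $s$ occur in it, so $D_s(z)$ is the distribution of $C^{\mathcal O}(z)$. Let $d_j(z,z')=\mathsf{SD}(D_j(z),D_j(z'))$.

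By fixed rules, choose an estimator $\hat z_j$ for $D_j$ with $t=s^{18}$ samples from Lemma 2.1, and partitions $\Pi_{j,\sigma}$ for $d_j$ from Lemma 2.2. The following objects also depend on $\sigma\in[s^8]$, which we suppress.

- The *level-$j$ cell* $[z]_j$ is the intersection of the parts containing $z$ in $\Pi_{\kappa,\sigma},\dots,\Pi_{j,\sigma}$. Cells are ordered lexicographically inside.
- For $j>\kappa$ and $r\in\{0,1\}^{\lambda(s)}$, the permutation $\tau_{j,r}$ rotates each level-$(j-1)$ cell $X$ by $f_j(r_{\le\lambda(j)},|X|)$ positions. Put $\Gamma_{j,r}=\tau_{\kappa+1,r}\circ\cdots\circ\tau_{j,r}$, with $\Gamma_{\kappa,r}$ the identity.
- A tuple $y$ of $t$ samples determines nested cells. Let $X_\kappa=[\hat z_\kappa(y)]_\kappa$. Let $X_j$ be the intersection of $X_{j-1}$ with the part of $\Pi_{j,\sigma}$ containing $\hat z_j(y)$. If this is empty, use $[\min X_{j-1}]_j$ instead.
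- Each level-$j$ cell $X$ has a distribution $P_j(X)$. Let $P_\kappa(X)=D_\kappa(\min X)$. For $j>\kappa$ and every $c\in\{0,1\}^n$, a maximal coupling gives a randomized map $M_{j,c}$ with
$$M_{j,c}(D_{j-1}(c))=P_{j-1}([c]_{j-1}).\tag{2}$$
On input from $D_{j-1}(c)$, it changes its input with probability exactly $\mathsf{SD}(D_{j-1}(c),P_{j-1}([c]_{j-1}))$. It is the identity outside the support of $D_{j-1}(c)$. Define
$$P_j(X)=M_{j,c}(D_j(c)),\qquad c=\min X.$$

Note that $M_{j,c}$, $X_{j-1}$ and $\Gamma_{j-1,r}$ do not depend on $f_j$.

**Learning queries.** For $\kappa\le j\le s$, the oracle $\mathcal O_j$ answers two further kinds of queries.

- $(\mathsf{Learn},C,y)$: choose uniform $\sigma\in[s^8]$, $r\in\{0,1\}^{\lambda(s)}$ and $v\in X_j$. Return $(\sigma,r,\Gamma_{j,r}(v))$.
- $(\mathsf{Draw},C,\sigma,r,u)$: let $v=\Gamma_{j,r}^{-1}(u)$. Return a sample of $P_j([v]_j)$.

For $j<\kappa$ these queries return the empty string. For $j>s$ they are answered as by $\mathcal O_s$. Both are longer than $s$, so the induction is well founded.

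### 5.2 Proof of Theorem 5.1

Both security and learning follow from one lemma, whose proof we defer to Section 5.3.

**Lemma 5.2.** *Let $q\ge\ell\ge1$ and $j>\kappa(\ell)$, and fix $f_1,\dots,f_{j-1}$. Let $\mathcal A$ be an unbounded algorithm, chosen independently of $f_j$, whose queries have length at most $\ell$ and total length at most $q$. Except with probability $2^{1-q^2}$ over $f_j$,*
$$\left|\Pr[\mathcal A^{\mathcal O_j}=1]-\Pr[\mathcal A^{\mathcal O_{j-1}}=1]\right|\le2q^3\,2^{-\lambda(j)/2}.$$

We show that Theorem 5.1 holds with probability one over the functions $f_j$.

**Security.** Consider a QPT experiment whose total query length is bounded by a polynomial $q=q(n)\ge n$. For large $n$ we have $\kappa(q)<n$. Apply Lemma 5.2 with $\ell=q$ for $j=n,\dots,q$. Except with probability $q2^{1-q^2}$, replacing $\mathcal O$ by $\mathcal O_{n-1}$ changes the acceptance probability by at most
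$$2q^42^{-\lambda(n)/2}=\mathsf{negl}(n).$$
There are countably many experiments. By the Borel–Cantelli lemma, almost surely this bound holds for each of them at all large $n$.

Under $\mathcal O_{n-1}$, the answers to $(\mathsf{Ex},1^n)$ are independent uniform strings. Hence they are pseudorandom relative to $\mathcal O$, and an adversary given $r$ finds $a$ with negligible probability.

Take $r$ as the puzzle and $a$ as the answer. The verifier calls $(\mathsf{Ex},1^n)$ a total of $4^n$ times and accepts if the proposed pair appears. This is a OWPuzz. For a nuQPRG with $N$ output bits, ignore $\mu$, call $(\mathsf{Ex},1^{\lfloor N/2\rfloor})$, and pad with uniform bits. Its support has density $2^{-\lfloor N/2\rfloor}$.

**Learning.** For each code $C$ of length $s$, we apply Lemma 5.2 with $\ell=s$ to two kinds of tests. Recall that $2^{-\lambda(j)/2}\le s^{-65}$ whenever $j>\kappa(s)$.

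- For $\kappa<j\le s$ and each $\sigma,c$, run $C(c)$ and accept if $M_{j,c}$ changes the output. We take $q=s$. The acceptance probabilities under $\mathcal O_j$ and $\mathcal O_{j-1}$ differ by at most $s^{-3}$.
- For $\kappa\le i<j\le s$ and each $z$, obtain $y$ by running $C(z)$ independently $t$ times. Accept if $d_i(\hat z_i(y),z)>s^{-8}$. We take $q=s^{19}$. The acceptance probabilities under $\mathcal O_j$ and $\mathcal O_{j-1}$ differ by at most $2s^{-8}$.

Each test is determined by $f_1,\dots,f_{j-1}$. There are $2^{O(s)}$ tests for codes of length $s$, and each bound fails with probability at most $2^{1-s^2}$. So almost surely all these bounds hold for all large $s$. Fix a code of such a length.

We first show that the cells have accurate distributions. Fix $\sigma$ and let
$$e_j=\max_z\mathsf{SD}(P_j([z]_j),D_j(z)).$$
The diameter bound gives $e_\kappa\le s^{-3}$. For $j>\kappa$, let $c=\min[z]_j$. The map $M_{j,c}$ changes a sample of $D_{j-1}(c)$ with probability at most $e_{j-1}$. By the first test, it changes a sample of $D_j(c)$ with probability at most $e_{j-1}+s^{-3}$. Since $d_j(c,z)\le s^{-3}$, we obtain $e_j\le e_{j-1}+2s^{-3}$. Hence
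$$e_s\le(2s+1)s^{-3}\le1/s.\tag{3}$$

Next we show that the correct cell is found. Fix $z$ and draw $y\gets D_s(z)^{\otimes t}$. By Lemma 2.1 and the second test, each level $i$ satisfies
$$\Pr[d_i(\hat z_i(y),z)>s^{-8}]\le2^{2s+1}e^{-s^2/2}+2s^{-7}\le s^{-3}.$$
For uniform $\sigma$, the partition $\Pi_{i,\sigma}$ splits the ball of radius $s^{-8}$ around $z$ with probability at most $2s^{-3}$. Thus, except with probability $3(s+1)s^{-3}\le1/s$, the points $\hat z_i(y)$ and $z$ share a part at every level. In that case $X_s=[z]_s$.

The query $\mathsf{Draw}$, applied to the answer of $\mathsf{Learn}$, then recovers an element of $[z]_s$ and samples $P_s([z]_s)$. By (3), this distribution is within $1/s$ of $D_s(z)$.

Finally, given $\mathcal D$ and $p$, let $C$ be a code for $\mathcal D(1^n,\cdot)$, padded to polynomial length $s\ge\max\{n,p(n)\}$. The learner returns $h\gets\mathcal O(\mathsf{Learn},C,y)$. The algorithm $\mathcal R(1^n,h)$ calls $\mathcal O(\mathsf{Draw},C,h)$. For large $n$,
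$$|h|=\lceil8\log s\rceil+\lambda(s)+n\le n+\varphi(n).$$
This proves Theorem 5.1. ∎

### 5.3 Proof of Lemma 5.2

We implement $\mathcal O_j$ so that it accesses $f_j$ in only two ways. A *leak* is a short string drawn from a distribution that may depend arbitrarily on $f_j$. An *example* with modulus $m$ is $(r,f_j(r,m))$ for a fresh uniform $r$. An *ideal example* instead has an independent uniform second entry in $\mathbb Z_m$.

The oracles $\mathcal O_j$ and $\mathcal O_{j-1}$ can differ only on the following queries. In the last two cases, $\kappa(|C|)\le\kappa(\ell)<j\le|C|$.

- $(\mathsf{Ex},1^j)$: return an example with modulus $2^j$.
- $(\mathsf{Learn},C,y)$: choose $\sigma$ and leak a uniform $v\in X_j$. Request an example $(r',a)$ with modulus $|X_{j-1}|$. Extend $r'$ to $r$ by uniform bits. Rotate $v$ by $a$ positions in $X_{j-1}$ to obtain $v'$. Return $(\sigma,r,\Gamma_{j-1,r}(v'))$.
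- $(\mathsf{Draw},C,\sigma,r,u)$: leak $c=\min[\Gamma_{j,r}^{-1}(u)]_j$. Run $C(c)$, answering its queries recursively, and apply $M_{j,c}$ to the result.

With real examples, this implements $\mathcal O_j$ exactly. Each query makes its leak before any example or recursive query.

**Claim 5.3.** *If all examples used in answering a query $w$ are ideal, then the answer has distribution $\mathcal O_{j-1}(w)$, for every value of $f_j$.*

We prove the claim at the end of the section.

Let us count the accesses in a run of $\mathcal A$. The recursive queries made by a query have smaller total length than that query. So there are at most $q$ recursion levels, each of total query length at most $q$. A query $w$ itself requests at most one example, and its leak and example together have at most $3|w|$ bits. The whole run therefore uses at most $q^2$ examples and receives at most $3q^2$ bits from leaks and examples. Only moduli $m\le2^\ell$ matter, so we regard $f_j$ as a finite table.

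Let $\mathcal E$ be any set of tables of probability at least $2^{-q^2}$, and draw $f_j$ conditioned on $\mathcal E$. In hybrid $H_i$, the first $i$ examples are real and all later ones are ideal. Then $H_{q^2}$ is a run with $\mathcal O_j$. By Claim 5.3, $H_0$ is a run with $\mathcal O_{j-1}$.

The hybrids $H_{i-1}$ and $H_i$ agree until the $i$th example is requested. Let $W$ be the classical history at that moment, including all recursive queries, answers, leaks and sampled coins. If there is no such request, let $W$ be the final history; the hybrids then agree. All communication is classical, so given $W$ the internal states of the algorithms are independent of $f_j$.

After the $i$th example, the queries in progress make no further leaks of their own. By Claim 5.3, every later query is answered according to $\mathcal O_{j-1}$. Consequently, the acceptance probability is a function of $W$ and the $i$th example alone. It is the same function in both hybrids.

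We now use an entropy argument familiar from the bounded-storage model [Mau92]. The history $W$ can be generated from a random tape independent of $f_j$ and at most $3q^2$ further bits. Thus $I(f_j;W)\le3q^2$. Conditioning on $\mathcal E$ contributes at most $q^2$ to the KL divergence from uniform, so
$$\mathbb E_W D_{\mathrm{KL}}\big((f_j\mid W)\,\|\,\mathrm{uniform}\big)\le4q^2.$$
The requested modulus $m$ is determined by $W$. Divergence from a product distribution is at least the sum of the divergences of the coordinates. Apply this to the $2^{\lambda(j)}$ coordinates $f_j(r,m)$. By the inequalities of Pinsker and Jensen, the expected statistical distance between a real and an ideal example, given $W$, is at most
$$\sqrt{4q^2/2^{\lambda(j)}}=2q\,2^{-\lambda(j)/2}.$$

Summing over the hybrids gives
$$\left|\mathbb E\left[\Pr[\mathcal A^{\mathcal O_j}=1]\mid\mathcal E\right]-\Pr[\mathcal A^{\mathcal O_{j-1}}=1]\right|\le2q^32^{-\lambda(j)/2}.$$
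Hence the set of tables on which the difference exceeds this bound has probability less than $2^{-q^2}$. The same holds for the set on which it is below the negative of the bound. This proves the lemma.

*Proof of Claim 5.3.* We use induction on the query length. The case $\mathsf{Ex}$ is immediate.

For $\mathsf{Learn}$, we always have $v\in X_j\subseteq X_{j-1}$. An independent uniform rotation makes $v'$ uniform in $X_{j-1}$, independently of $r$ and $v$. This is the distribution used by $\mathcal O_{j-1}$.

For $\mathsf{Draw}$, the induction hypothesis shows that the run of $C(c)$ has distribution $D_{j-1}(c)$. By (2), the answer has distribution $P_{j-1}([c]_{j-1})$. Since $\Gamma_{j,r}=\Gamma_{j-1,r}\circ\tau_{j,r}$ and $\tau_{j,r}$ preserves level-$(j-1)$ cells,
$$[c]_{j-1}=[\Gamma_{j,r}^{-1}(u)]_{j-1}=[\Gamma_{j-1,r}^{-1}(u)]_{j-1}.$$
This is the cell used by $\mathcal O_{j-1}$. ∎
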